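# Almost Sure Regret of Bandits in Metric Spaces: A Countability Dichotomy, Exact Rates, and a Log-Star Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which growth rates of regret one policy can guarantee on every Lipschitz bandit problem over a given metric space. For expected regret on compact spaces, Kleinberg, Slivkins and Upfal found the optimal exponent. We give a necessary and sufficient covering condition for the rate itself, on every metric space.

For almost sure regret we prove a dichotomy. On a countable space the regret can be made to grow arbitrarily slowly. On an uncountable space no policy keeps it within $O(\sqrt n)$, and this threshold is sharp. If the rate $n^{(d+1)/(d+2)}$ is attainable in expectation, then it is attainable almost surely after multiplication by $(\ln\ln^* n)^{1/(d+2)}$. This factor is necessary on some compact spaces. On the cube $[0,1]^d$ no extra factor is needed.

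**Keywords:** Lipschitz Bandits, Almost Sure Regret, Index Policies, Packing Dimension, Online Learning

## 1 Introduction and Summary

Let $(\mathcal X,\rho)$ be a nonempty metric space, whose points are called arms. An *instance* is a measurable family of reward distributions on $[0,1]$, one for each arm, whose means satisfy
$$|\mu(x)-\mu(y)|\le\rho(x,y).$$
We require that $\mu$ attain its supremum $\mu^*$ at some arm $x^*$, which is automatic on a compact space. The maximizer need not be unique. Put $\Delta(x)=\mu^*-\mu(x)$.

A policy $\pi$ knows the space but not the instance. In round $t$ it selects an arm $\pi(t)$, possibly at random, and observes a fresh reward from that arm. Its pseudo-regret and expected regret are
$$\tilde R_\pi(n)=\sum_{t=1}^n\Delta(\pi(t)),\qquad R_\pi(n)=\mathbb E\,\tilde R_\pi(n).$$

Kleinberg, Slivkins and Upfal [10] asked for the best growth rate of $R_\pi(n)$ on a given space, with constants allowed to depend on the instance. For compact spaces they found the infimum of the attainable exponents. That leaves factors of size $n^{o(1)}$ undecided, including whether the infimum is attained. It also leaves open how fast $\tilde R_\pi(n)$ must grow along a single infinite run. We address both questions.

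Write $B(x,r)$ for a closed ball and $N(Y,r)$ for the least number of balls of radius $r$ that cover $Y$. Let $\ln^*n$ be the number of applications of $\ln$ needed to bring $n$ to at most $1$. For real $d>0$, put
$$g_d(n)=n^{(d+1)/(d+2)},\qquad L(n)=\ln(e+\ln^*n).$$

There are three main results.

1. Arbitrarily slow almost sure regret is possible exactly on countable spaces. On any other space, every policy has an instance on which $\tilde R_\pi(n)/\sqrt n$ is almost surely unbounded (Theorem 1).
2. For regular sublinear rates of order at least $\sqrt n$, attainability in expectation is equivalent to a covering condition. No logarithmic factor is lost, and neither compactness nor completeness is assumed (Theorem 2).
3. At the rate $g_d$, the largest possible cost of passing from expectation to probability one is the factor $L(n)^{1/(d+2)}$. On the cube there is no cost, and we find all attainable rates there (Theorem 3 and Corollary 2).

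Section 3 states the theorems and derives them from six propositions, which are proved in the appendices. Section 5 records what remains open.

## 2 Related Literature

Continuum-armed bandits were introduced by Agrawal [1], and Kleinberg [8] gave nearly matching bounds on the interval. Metric spaces of arms are treated in [3, 10]. On $[0,1]^d$ the minimax expected regret has order $g_d(n)$; see [4]. A minimax lower bound may use a different instance for each horizon. Here the instance is fixed before $n\to\infty$.

The closest results are those of Kleinberg and Slivkins [9] and Kleinberg, Slivkins and Upfal [10]. For expected regret on compact spaces, they prove the following.

- On a countably infinite space, every rate in $\omega(\ln n)$ is attainable, and $\ln n$ is not.
- On an uncountable space, no rate in $o(\sqrt n)$ is attainable.
- On an uncountable space, the infimum of the attainable exponents is $(D+1)/(D+2)$, where $D$ is their max-min-covering dimension.

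Their upper bounds use transfinite decompositions of the space. Their lower bounds add bumps at widely separated scales along a random branch of a tree of balls. We also use such bumps. In our general lower bound, however, we fix the maximizer first and read off a covering from the policy's own sampling distribution. This is why completeness is not needed.

For finitely many arms, Cowan and Katehakis [6] showed that almost sure regret can grow arbitrarily slowly. We use two of their devices. One is forced sampling at a prescribed rate, which goes back to Robbins [13]. The other is an index that adds to the sample mean a term inversely proportional to the sample size. Simchi-Levi, Zheng and Zhu [14] use bonuses of this shape to obtain light-tailed regret.

Several other ingredients have precedents. Choosing the first unrefuted hypothesis from a countable list is Cover's device [5]. The finite-armed tradeoff behind Proposition 4 was obtained by Lattimore [11] with a different index. Drawing fresh arms at random is standard for infinitely many arms [2]. Hadiji [7] passes empirical play frequencies from one epoch to the next, for a different purpose.

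We know of no earlier characterization of almost sure rates on metric spaces. The usual route applies a high-probability bound in each doubling epoch and makes the failure probabilities summable. That costs at least a power of $\ln\ln n$, which Theorem 3 shows to be avoidable at every rate $g_d$.

## 3 Main Theorems

**Definition 1.** A *rate* is a positive, nondecreasing, unbounded function $g$ on the positive integers. It is *attainable in mean* on $\mathcal X$ if some policy has $R_\pi(n)=O(g(n))$ on every instance. It is *attainable almost surely* if some policy has
$$\limsup_n\frac{\tilde R_\pi(n)}{g(n)}<\infty\quad\text{a.s.}$$
on every instance.

**Definition 2.** A set $Y\subseteq\mathcal X$ is *$g$-small* if there is a constant $C$ such that, for all large $n$,
$$N\!\left(Y,\frac{Cg(n)}n\right)\le\frac{Cg(n)^2}{n}.\tag{1}$$
It is $g$-small *along* an infinite set $I$ of integers if (1) holds for all large $n\in I$.

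**Remark 1.** A $\sqrt n$-small set is finite, because boundedly many balls of arbitrarily small radius cover it. A set is $g_d$-small if and only if $N(Y,r)=O(r^{-d})$ as $r\to0$.

### 3.1 A Forcing Policy and the Countability Dichotomy

**Theorem 1.**

a) If $\mathcal X$ is countable, every rate is attainable almost surely.

b) If $\mathcal X$ is uncountable, every policy has a Bernoulli instance on which
$$\limsup_n\frac{\tilde R_\pi(n)}{\sqrt n}=\infty\ \text{ a.s.},\qquad \limsup_n\frac{R_\pi(n)}{\sqrt n}=\infty.$$

c) Every rate with $g(n)/\sqrt n\to\infty$ is attainable almost surely on some uncountable compact space.

For part a), enumerate the arms as $x_1,x_2,\dots$, with repetitions if $\mathcal X$ is finite. Fix a sequence of indices whose first $k^2$ terms contain each of $1,\dots,k$ exactly $k$ times, for every $k$. Forced plays follow this sequence. Let $\bar X^i_k$ be the average of the first $k$ forced rewards of index $i$.

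> **Least-index forcing policy.** Suppose $m$ forced plays were made before round $t$. If $m+1\le g(t)$, make the next forced play. Otherwise put $k=\lfloor\sqrt m\rfloor$ and play $x_i$ for the least $i\le k$ such that
> $$\bar X^i_k\ge\max_{l\le k}\bar X^l_k-2k^{-1/4}.$$
> If $k=0$, play $x_1$.

**Proposition 1.** On every instance over a countable space, this policy satisfies $\sup_n(\tilde R_\pi(n)-g(n))<\infty$ almost surely.

**Proposition 2.** Let $I$ be an infinite set of positive integers on which $\inf g(n)/\sqrt n>0$ and $g(n)/n\to0$. Suppose $\mathcal X$ is not a countable union of sets that are $g$-small along $I$. Then for every policy there are a Bernoulli instance and deterministic times $n_1<n_2<\cdots$ in $I$ such that
$$\tilde R_\pi(n_k)/g(n_k)\to\infty\ \text{ a.s.},\qquad R_\pi(n_k)/g(n_k)\to\infty.$$

**Proposition 3.** If $g(n)/\sqrt n\to\infty$, there is a metric on $\{0,1\}^{\mathbb N}$, inducing the product topology, for which the rate $g$ is attainable almost surely.

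Propositions 1 and 2 are proved in Appendix A, and Proposition 3 in Appendix B.

**Proof of Theorem 1.** Parts a) and c) follow from Propositions 1 and 3. By Remark 1, an uncountable space is not a countable union of $\sqrt n$-small sets. Proposition 2 then gives b). ∎

### 3.2 A Class of Index Policies and the Exact Rates in Mean

**Theorem 2.** Let $g(n)/\sqrt n$ be positive and nondecreasing, and let $g(n)=o(n)$. On any metric space, the following are equivalent:

i) $g$ is attainable in mean;

ii) $\mathcal X$ is a countable union of $g$-small sets.

Moreover, ii) holds whenever $g$ is attainable almost surely, and ii) implies that $g(n)\sqrt{\ln\ln n}$ is attainable almost surely.

All our remaining policies work in epochs. The first round is arbitrary, and epoch $j\ge1$ consists of the $2^j$ rounds $2^j\le t<2^{j+1}$. Each epoch runs the following rule from scratch on a finite list of arms. A point may occur several times in the list, and its occurrences keep separate samples. If the list is empty, any arm is played.

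> **Index rule with budgets.** Each listed arm $a$ has a budget $G_a\ge1$. Let $S_a(s)$ be the sum of its first $s$ rewards in the epoch. After $s$ plays its index is
> $$u_a(s)=\frac{S_a(s)+G_a}{s},\qquad u_a(0)=\infty.$$
> In each round, play an arm with the largest current index.

Lemma 1 in Appendix B shows that listing an arm costs at most twice its budget. In return, the expected shortfall per round relative to that arm is at most $1/(8G_a)$, apart from these costs.

Suppose $\mathcal X=\bigcup_{k\ge1}Y_k$, where $Y_k$ satisfies (1) with a constant $C_k\ge1$.

> **Covering policy.** In an epoch of length $n$, put
> $$G^{(k)}=\frac{2^{-k}n}{C_k\,g(n)}.$$
> For each $k$ such that $G^{(k)}\ge1$ and (1) holds for $Y_k$ at this $n$, list the centers of a cover as in (1), each with budget $G^{(k)}$. Run the index rule.

**Proposition 4.** For $g$ as in Theorem 2, the covering policy has $R_\pi(n)=O(g(n))$ on every instance. If all budgets in epoch $j$ are multiplied by $\sqrt{\ln(j+2)}$, then $\tilde R_\pi(n)=O(g(n)\sqrt{\ln\ln n})$ almost surely.

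**Proof of Theorem 2.** If ii) fails, Proposition 2 shows that $g$ is attainable in neither sense. If ii) holds, apply Proposition 4, which is proved in Appendix B. ∎

### 3.3 Inherited Budgets and the Almost Sure Rates

**Theorem 3.** Let $d>0$.

a) If $g_d$ is attainable in mean on $\mathcal X$, then $g_dL^{1/(d+2)}$ is attainable almost surely.

b) There is a compact space on which $g_d$ is attainable in mean, while every policy has a Bernoulli instance with
$$\limsup_n\frac{\tilde R_\pi(n)}{g_d(n)L(n)^{1/(d+2)}}\ge\frac18\quad\text{a.s.}\tag{2}$$

c) Suppose $\mathcal X$ carries a Borel probability measure $\nu$ with $\liminf_{r\to0}r^{-d}\nu(B(x,r))>0$ for every $x$. Then $g_d$ is attainable almost surely.

Parts a) and c) use the same policy, with two choices of parameters:
$$\text{Case I: }\ L_j=1,\ \kappa_j=1;\qquad\quad\text{Case II: }\ L_j=L(2^j),\ \kappa_j=j(j+1).$$
In both cases, put
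$$\varepsilon_j=(L_j2^{-j})^{1/(d+2)},\qquad H_j=2^j\varepsilon_j=g_d(2^j)L_j^{1/(d+2)}.$$

A *design* consists of a Borel probability measure $\nu$ and, for each $j$, a finite list of arms $Z_j$ with weights $p_a$. The weights satisfy $\sum_{a\in Z_j}p_a\le1$ and $H_jp_a\ge1$. Let $\nu_j$ be the measure with mass $p_a$ at each $a\in Z_j$. We require two properties.

**(D1)** For every $x$ there is $c>0$ such that, for all large $j$, some $b\in Z_j$ has $\rho(b,x)\le\varepsilon_j$ and $p_b\ge c\varepsilon_j^d$.

**(D2)** For every instance, every $j$ and every $\delta\ge0$,
$$\nu_j\{\Delta\le\delta\}\le\kappa_j\,\nu\{\Delta\le\delta+\varepsilon_j\}.$$

> **Inheriting policy.** In epoch $j$, run the index rule on three groups of arms.
>
> 1. *Net arms:* each $a\in Z_j$, with budget $H_jp_a$.
> 2. *Random arms:* $\lceil H_j\rceil$ independent draws from $\nu$, each with budget $1$.
> 3. *Inherited arms:* a copy of each $a\in Z_{j-1}$, with budget
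> $$1+H_j\frac{W_a}{\sum_{a'\in Z_{j-1}}W_{a'}},\qquad W_a=\min\{T_a,\,2^{j-1}p_a\}.$$
>
> Here $T_a$ is the number of plays of the net arm $a$ in epoch $j-1$. We take $Z_0$ empty and $0/0=0$.

**Proposition 5.** Given a design, the inheriting policy satisfies, almost surely on every instance, $\tilde R_\pi(n)=O(g_d(n))$ in Case I and $\tilde R_\pi(n)=O(g_d(n)L(n)^{1/(d+2)})$ in Case II.

**Proposition 6.** There is a compact space $\mathcal X_d$ with $N(\mathcal X_d,r)=O(r^{-d})$ on which every policy has a Bernoulli instance satisfying (2).

These are proved in Appendices C and D.

**Remark 2.** The appearance of $\ln^*$ can be explained as follows. If near-optimal arms are plentiful, one of the random arms succeeds. If they were already scarce at a much coarser scale, the previous epoch concentrates the inherited budget on them. Failure is therefore plausible only shortly after near-optimal arms change from plentiful to scarce. After such a change in epoch $i$, (D2) keeps them scarce for exponentially many epochs in $i$. Only $O(\ln^*n)$ changes matter by time $n$, and a union bound over them requires a confidence parameter of order $\ln\ln^*n$.

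**Proof of Theorem 3.** a) By Theorem 2 and Remark 1, $\mathcal X=\bigcup_kY_k$ with $N(Y_k,r)\le C_kr^{-d}$ for $r\le1$. Give each center of a minimal $\varepsilon_j$-cover of $Y_k$ the weight $2^{-k}\varepsilon_j^d/C_k$. Let $Z_j$ consist of the centers whose weight is at least $1/H_j$.

Since $H_j\varepsilon_j^d=L_j/\varepsilon_j\to\infty$, the centers for any fixed $k$ are eventually kept. This gives (D1). Choose a probability measure $\nu\ge\sum_j\nu_j/(j(j+1))$. Then (D2) holds in Case II, and Proposition 5 applies.

b) Combine Proposition 6 with Theorem 2.

c) The sets $Y_k=\{x:\nu(B(x,r))\ge r^d/k\text{ for all }0<r\le1\}$ cover $\mathcal X$. In $Y_k$, take a maximal set of points at mutual distances greater than $\varepsilon_j$. The balls $B(a,\varepsilon_j/2)$ around these points are disjoint, so the set is finite. Give $a$ the weight $2^{-k}\nu(B(a,\varepsilon_j/2))$, and keep the points of weight at least $1/H_j$.

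Property (D1) follows as in a). If $\Delta(a)\le\delta$, the ball around $a$ lies in $\{\Delta\le\delta+\varepsilon_j\}$. Summing over the disjoint balls, and then over $k$, gives (D2) in Case I. Apply Proposition 5. ∎

## 4 Comparison between the Two Criteria

The packing dimension of $\mathcal X$, in its covering form [15], is the infimum of those $d$ for which $\mathcal X$ is a countable union of sets with $N(Y,r)=O(r^{-d})$. Theorems 1–3 give at once:

**Corollary 1.** Let $\mathcal X$ be uncountable, with packing dimension $D$. In mean and almost surely, the infimum of the exponents $\gamma$ for which $n^\gamma$ is attainable is $(D+1)/(D+2)$, read as $1$ if $D=\infty$.

For compact spaces and expected regret, this recovers the exponent of [10]. Theorem 2 also decides whether the infimum is attained in mean. On the cube we obtain a complete answer under both criteria, with no regularity assumption on the rate.

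**Corollary 2.** On $[0,1]^d$ with any norm, the following are equivalent for a rate $g$: it is attainable in mean; it is attainable almost surely; and $\liminf_ng(n)/g_d(n)>0$.

**Proof.** Theorems 2 and 3c) show that $g_d$ is attainable in both senses. Conversely, suppose $g/g_d\to0$ along an infinite set $I$, and put $h(n)=\max\{g(n),\sqrt n\}$. A set that is $h$-small along $I$ has Lebesgue outer measure at most a constant times
$$\frac{h(n)^2}{n}\left(\frac{h(n)}n\right)^d=\left(\frac{h(n)}{g_d(n)}\right)^{d+2},$$
which tends to $0$ along $I$. Countably many such sets cannot cover the cube. By Proposition 2, neither $h$ nor $g$ is attainable in either sense. ∎

The order of difficulty of the two criteria depends on countability. On a countably infinite compact space, the rate $\ln n$ is unattainable in mean [9], while every rate is attainable almost surely. On an uncountable space, for the rates in Theorem 2, the almost sure criterion is at least as demanding as the criterion in mean. On $\mathcal X_d$ it is strictly more demanding.

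## 5 Assumptions and Remaining Questions

Our upper bounds allow arbitrary reward distributions on $[0,1]$, and our lower bounds use only Bernoulli rewards. Proposition 1 does not use the Lipschitz condition.

The existence of a maximizer matters on noncompact spaces. Without that requirement, a common sublinear rate in mean exists only when the completion of the space is compact [9]. With it, Theorem 3c) applies even to all of $\mathbb R^d$, by taking $\nu$ Gaussian.

We do not have an exact almost sure criterion for every individual uncountable space. At the rates $g_d$, our necessary and sufficient conditions differ by the factor $L^{1/(d+2)}$. Both extremes occur, but we do not classify the spaces in between. For the other rates of Theorem 2, we prove only that the factor $\sqrt{\ln\ln n}$ suffices.

## Appendix A: Proofs of Propositions 1, 2

**Proof of Proposition 1.** The forced rounds are deterministic. Their number up to time $n$ is at most $g(n)$ and tends to infinity. By Hoeffding's inequality,
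$$\mathbb P\Big(\max_{i\le k}|\bar X^i_k-\mu(x_i)|>k^{-1/4}\Big)\le2ke^{-2\sqrt k}.$$
This is summable, so almost surely all these errors are at most $k^{-1/4}$ for all large $k$.

Let $i^*$ be the least index of an optimal arm. For large $k$, the index $i^*$ passes the policy's test. Each of the finitely many $i<i^*$ fails it once $4k^{-1/4}<\Delta(x_i)$. Hence all but finitely many unforced plays are optimal. Each forced play costs at most $1$. ∎

For the lower bounds, let $T_n(B)$ be the number of plays in a set $B$ during the first $n$ rounds. For a fixed policy, let $\mathbb P_f$ be the law of the interaction under Bernoulli rewards with mean function $f$. If $f$ and $f'$ take values in $[1/2,3/4]$, the laws of the first $n$ rounds satisfy
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})\le\frac{16}3\,\mathbb E_f\sum_{t\le n}(f-f')^2(\pi(t)),\tag{3}$$
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le n\|f-f'\|_\infty.\tag{4}$$
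The first bound is the chain rule for relative entropy (see [12]), combined with $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The second follows by coupling the rewards round by round.

**Proof of Proposition 2.** First suppose $\mathcal X$ is not separable. For some $r\in(0,1/4]$ it contains uncountably many disjoint balls of radius $r$. Under $f\equiv1/2$, only countably many of them are ever played with positive probability. Let $B(z,r)$ be one of the others. The mean function $1/2+(r-\rho(\cdot,z))^+$ gives the same law of interaction, and $\tilde R_\pi(n)=rn$ almost surely. This proves the claim in that case.

Now let $\mathcal X_0$ be a countable dense subset. Throughout, $n$ ranges over $I$. Put $\varepsilon(n)=g(n)/n$ and $c_0=\inf g(n)/\sqrt n$. The function
$$\phi_{z,r}(y)=\min\{1,(2-\rho(y,z)/r)^+\}$$
equals $1$ on $B(z,r)$, vanishes outside $B(z,2r)$, and is $(1/r)$-Lipschitz. Let $\mathcal S$ be the countable family of functions $1/2+\sum_{l=1}^kh_l\phi_{z_l,r_l}$, where $k\ge0$, $z_l\in\mathcal X_0$, the $h_l$ and $r_l$ are positive rationals, and $\sum_lh_l\le1/4$.

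*Choice of the maximizer.* For $f\in\mathcal S$ and a positive integer $C$, define
$$Y(f,C)=\Big\{x:\ \mathbb E_fT_n\big(B(x,C\varepsilon(n))\big)\ge\frac1{C\varepsilon(n)^2}\ \text{ for all }n\ge C\Big\}.$$
Fix $n\ge C$. Points of $Y(f,C)$ at mutual distances greater than $2C\varepsilon(n)$ have disjoint balls in this definition. Their number is therefore at most $Cn\varepsilon(n)^2=Cg(n)^2/n$. A maximal collection of such points gives a cover of radius $2C\varepsilon(n)$. Thus $Y(f,C)$ is $g$-small along $I$. By hypothesis, some point $x$ belongs to none of these countably many sets.

*Construction of the instance.* Put $f_0\equiv1/2$ and $n_0=1$. Given $f_{k-1}\in\mathcal S$ and $n_{k-1}$, choose an integer $C>\max\{n_{k-1},6k2^k\}$ so large that
$$\sup_{n\ge C}2k\varepsilon(n)\le\frac{2^{-k-2}}{n_{k-1}},\qquad\frac2{Cc_0^2}+\sqrt{\frac{11k^2}C}\le2^{-k}.\tag{5}$$
Since $x\notin Y(f_{k-1},C)$, there is $n_k\ge C$ such that $B_k=B(x,C\varepsilon(n_k))$ satisfies
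$$\mathbb E_{f_{k-1}}T_{n_k}(B_k)<\frac1{C\varepsilon(n_k)^2}.\tag{6}$$
Choose a rational $h_k\in[k\varepsilon(n_k),2k\varepsilon(n_k)]$, put $r_k=2^kh_k$, and choose $z_k\in\mathcal X_0$ within distance $r_k$ of $x$. Define
$$f_k=f_{k-1}+h_k\phi_{z_k,r_k}.$$

The added term is $2^{-k}$-Lipschitz, is maximal at $x$, and vanishes outside $B(x,3r_k)\subseteq B_k$. By (5), $\sum_kh_k\le1/4$, so every $f_k$ lies in $\mathcal S$. The limit $f=\lim_kf_k$ is $1$-Lipschitz and is maximized at $x$. Under $f$, every arm outside $B_k$ has $\Delta\ge h_k$.

*The regret.* Let $V_k=\{T_{n_k}(B_k)>n_k/2\}$. Markov's inequality and (6) give $\mathbb P_{f_{k-1}}(V_k)\le2/(Cc_0^2)$. By (3) and (6), the divergence between $\mathbb P_{f_{k-1}}$ and $\mathbb P_{f_k}$ over $n_k$ rounds is at most $22k^2/C$. Pinsker's inequality and (5) give $\mathbb P_{f_k}(V_k)\le2^{-k}$.

By (5) we also have $\|f-f_k\|_\infty\le2^{-k}/n_k$, so (4) gives $\mathbb P_f(V_k)\le2^{1-k}$. By the Borel–Cantelli lemma, almost surely for all large $k$,
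$$\tilde R_\pi(n_k)\ge n_kh_k/2\ge kg(n_k)/2.$$
The statement in mean follows from Fatou's lemma. ∎

## Appendix B: Proofs of Propositions 3, 4

Consider one epoch of length $n$, and condition on its list and budgets. Give each listed arm an independent infinite sequence of rewards, so that $S_a(s)$ is defined for all $s$. Let $\mu_a$ be the mean of arm $a$ and $T_a$ its number of plays in the epoch. Put
$$\Gamma=\sum_aG_a,\qquad\Lambda=\min\Big\{1,\ \max_a\inf_{s\ge1}u_a(s)\Big\},\qquad\tau_a(\lambda)=\inf\{s\ge1:u_a(s)<\lambda\}.$$

**Lemma 1.**

a) The pseudo-regret of the epoch is at most $n(\mu^*-\Lambda)+2\Gamma+\xi$, where $\mathbb E\xi=0$ and $\mathbb P(\xi>y)\le e^{-2y^2/n}$ for $y>0$.

b) For $\delta,y>0$, each of the events
$$\{\exists s:S_a(s)<(\mu_a-\delta)s-y\},\qquad\{\exists s:S_a(s)>(\mu_a+\delta)s+y\}$$
has probability at most $e^{-8\delta y}$. In particular,
$$\mathbb P(\Lambda<\mu_a-\delta)\le\mathbb P\big(\inf_su_a(s)<\mu_a-\delta\big)\le e^{-8\delta G_a}.\tag{7}$$

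c) If $\sum_a\tau_a(\lambda)\ge n$, then $T_a\le\tau_a(\lambda)$ for all $a$. If $\sum_a\tau_a(\lambda)\le n$, then $T_a\ge\tau_a(\lambda)$ for all $a$.

d) If $\mu_a<\lambda\le2$, then $\mathbb E\tau_a(\lambda)\le3G_a/(\lambda-\mu_a)$.

**Proof.** a) Some arm always has index at least $\Lambda$, so every arm has index at least $\Lambda$ when it is played. Applied to the last play of $a$, this gives
$$S_a(T_a)\ge\Lambda(T_a-1)-G_a\ge\Lambda T_a-2G_a.$$
The same bound is trivial when $T_a\le1$. The total reward is thus at least $n\Lambda-2\Gamma$. Let $\xi$ be the total reward minus the sum of the means of the arms played, and apply the Azuma–Hoeffding inequality.

b) By Hoeffding's lemma, $\exp\{8\delta[\pm(S_a(s)-\mu_as)-\delta s]\}$ is a nonnegative supermartingale starting at $1$, for either sign. Apply the maximal inequality. Taking $y=G_a$ gives (7).

c) An arm $a$ with exactly $\tau_a(\lambda)$ plays has index below $\lambda$. An arm with fewer plays has index at least $\lambda$. So no arm exceeds its own $\tau_a(\lambda)$ until every arm has reached its own. Both claims follow.

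d) The walk $\lambda s-S_a(s)$ has drift $\lambda-\mu_a$. Up to and including time $\tau_a(\lambda)$ it is at most $G_a+2\le3G_a$. Apply optional stopping at $\min\{\tau_a(\lambda),s\}$ and let $s\to\infty$. ∎

**Proof of Proposition 3.** Choose nondecreasing integers $k_j\ge0$, tending to infinity, such that $4^{k_j}\le\inf_{n\ge2^j}g(n)/\sqrt n$ for large $j$. Each value occurs only finitely often among the $k_j$. Hence there is a positive sequence $r_k\downarrow0$ with $r_{k_j}\le2^{-j}$ for all $j$. Define the distance between distinct binary sequences to be $r_k$, where $k$ is the length of their common prefix.

In epoch $j$, write $n=2^j$ and $k=k_j$. List the $2^k$ words of length $k$, padded with zeros, each with budget $G=2^k\sqrt n$. A best listed arm $b$ has $n\Delta(b)\le1$. Put $\delta_a=\mu_b-\mu_a$. The arms with $\delta_a\le n^{-1/2}$ contribute at most $\sqrt n$ to $\sum_a\delta_aT_a$.

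Consider any other arm $a$. By Lemma 1b), outside an event of probability at most $2e^{-8\delta_aG/3}$, we have for all $s\ge1$
$$u_b(s)\ge\mu_b-\delta_a/3,\qquad u_a(s)\le\mu_a+\delta_a/3+2G/s.$$
Then $T_a\le6G/\delta_a+1$, so $\delta_aT_a\le7G$.

Fix $k$ and $a$, and consider the epochs with $k_j=k$ and $\delta_a>n^{-1/2}$. Along them, $\delta_aG$ starts above $2^k$ and grows by a factor $\sqrt2$ per epoch. The exceptional probabilities therefore sum to $O(e^{-2^k})$, with an absolute constant. Their sum over all $a$ and $k$ is finite.

Almost surely, every sufficiently late epoch thus has pseudo-regret at most $9\cdot4^{k_j}2^{j/2}$. Summing over epochs gives $\tilde R_\pi(n)=O(g(n))$. ∎

**Proof of Proposition 4.** In an epoch of length $n$, the budgets belonging to $Y_k$ sum to at most $2^{-k}g(n)$. So the list is finite and $\Gamma\le g(n)$.

Fix $k$ with $x^*\in Y_k$. Since $g(n)=o(n)$, every sufficiently late epoch lists an arm $b$ with $\Delta(b)\le C_kg(n)/n$ and $G_b=G^{(k)}$. Integrating (7) gives $\mathbb E(\mu_b-\Lambda)^+\le1/(8G_b)$. By Lemma 1a), the expected regret of the epoch is at most
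$$n\Delta(b)+\frac n{8G_b}+2\Gamma\le(C_k+2^{k-3}C_k+2)\,g(n).$$
Because $g(n)/\sqrt n$ is nondecreasing, $\sum_{j\le J}g(2^j)\le4g(2^J)$. This proves the first claim.

For the second, put $\ell=\ln(j+2)$. Now $\Gamma\le g(n)\sqrt\ell$ and $G_b=G^{(k)}\sqrt\ell$. Outside an event of probability at most $2e^{-2\ell}$, Lemma 1 gives
$$\mu_b-\Lambda\le\frac{\ell}{4G_b},\qquad\xi\le\sqrt{n\ell}.$$
The epoch then has pseudo-regret $O(g(n)\sqrt\ell)$. The exceptional probabilities are summable in $j$. Apply the Borel–Cantelli lemma and sum over epochs. ∎

## Appendix C: Proof of Proposition 5

Fix an instance. Constants denoted by $C$ may depend on the instance and the design. Put $\alpha=1/(2d+4)$. In both cases $L_1\le\sqrt2$ and $1\le L_{j+1}/L_j\le\sqrt2$, so
$$\tfrac12\le\varepsilon_{j+1}/\varepsilon_j\le2^{-\alpha},\qquad\varepsilon_j\le2^{-\alpha j},\qquad H_{j+1}\ge\sqrt2H_j,\qquad H_j\varepsilon_j^{d+1}=L_j.\tag{8}$$
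Since $H_j\ge1$ and $|Z_{j-1}|\le H_j$, the total budget in epoch $j$ is at most $5H_j$.

Apply (D1) at $x^*$. For all large $j$ there is a net arm $b=b_j$ with
$$\Delta(b)\le\varepsilon_j,\qquad\varepsilon_jG_b\ge cL_j\ge c.\tag{9}$$
Let $\Lambda_j$ be the value of $\Lambda$ in epoch $j$. Put $K=4+1/c$ and
$$F_j=\{\Lambda_j<\mu^*-K\varepsilon_j\}.$$

It suffices to prove that $\sum_j\mathbb P(F_j)<\infty$. Indeed, the variable $\xi$ of epoch $j$ exceeds $H_j$ with probability at most $\exp(-2\varepsilon_j^{-d})$, which is summable. By Lemma 1a), almost surely every sufficiently late epoch then has pseudo-regret at most $(K+11)H_j$. Since $\sum_{j\le J}H_j\le4H_J$, the proposition follows.

We bound $\mathbb P(F_j)$ once for each group of arms, and then combine the bounds.

**Net arms.** By (7) and (9), for large $j$,
$$\mathbb P(F_j)\le e^{-8L_j}.\tag{10}$$

**Random arms.** Call epoch $j$ *sparse* if $\nu\{\Delta\le\varepsilon_j\}\le\varepsilon_j^{d/2}$. This is a deterministic property of the instance. By (7), each random arm independently satisfies $\inf_su_a(s)\ge\mu^*-2\varepsilon_j$ with probability at least
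$$\nu\{\Delta\le\varepsilon_j\}(1-e^{-8\varepsilon_j})\ge\tfrac12\varepsilon_j\,\nu\{\Delta\le\varepsilon_j\}.$$
If $j$ is not sparse, (8) gives $\mathbb P(F_j)\le\exp(-\varepsilon_j^{-d/2}/2)$. These terms are summable. It remains to sum over the sparse epochs, and we may assume there are infinitely many.

**Inherited arms.**

**Lemma 2.** Let $j$ be large enough for (9), and let $2\le A\le1/(2\varepsilon_j)$. If $\nu_j\{\Delta\le A^4\varepsilon_j\}\le A^{-4}$, then $\mathbb P(F_{j+1})\le C/A$.

**Proof.** Condition on the list and budgets of epoch $j$. Write $n=2^j$, $\varepsilon=\varepsilon_j$ and $\lambda^\pm=\mu^*\pm2A\varepsilon$. Consider the events
$$\begin{aligned}
E_1&=\{S_b(s)\ge(\mu_b-A\varepsilon)s-G_b/2\ \text{ for all }s\},\\
E_2&=\Big\{\sum_a\tau_a(\lambda^+)\le n\Big\},\\
E_3&=\Big\{\sum_{a\in Z_j:\ \Delta(a)>A^4\varepsilon}\tau_a(\lambda^-)\le n/A^3\Big\}.
\end{aligned}$$

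By Lemma 1b) and (9), $\mathbb P(E_1^c)\le e^{-4cA}$. By Lemma 1d), the sum in $E_2$ has mean at most $15H_j/(2A\varepsilon)\le8n/A$. For the arms in $E_3$, we have $\lambda^--\mu_a\ge(A^4-2A)\varepsilon\ge\frac34A^4\varepsilon$, so that sum has mean at most $4n/A^4$. Markov's inequality gives $\mathbb P(E_2^c)+\mathbb P(E_3^c)\le12/A$.

Suppose all three events hold. By $E_1$, we have $u_b(s)\ge\lambda^-+G_b/(2s)$ for all $s\ge1$. Hence
$$\tau_b(\lambda^-)=\infty,\qquad\tau_b(\lambda^+)\ge\frac{G_b}{8A\varepsilon}=\frac{np_b}{8A}.$$
Lemma 1c) at level $\lambda^+$, together with $E_2$, gives $W_b\ge np_b/(8A)$. At level $\lambda^-$ it gives $T_a\le\tau_a(\lambda^-)$ for all $a$. Bound $W_a$ by $np_a$ when $\Delta(a)\le A^4\varepsilon$, and by $\tau_a(\lambda^-)$ otherwise. This yields
$$\sum_{a\in Z_j}W_a\le n/A^4+n/A^3\le2n/A^3.$$

The copy of $b$ in epoch $j+1$ therefore has budget at least $H_{j+1}A^2p_b/16\ge A^2G_b/16$. Its rewards are fresh, and
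$$\mu_b-\varepsilon\ge\mu^*-2\varepsilon\ge\mu^*-K\varepsilon_{j+1}.$$
By (7) and (9), the conditional probability of $F_{j+1}$ is at most $e^{-cA^2/2}$. Altogether,
$$\mathbb P(F_{j+1})\le e^{-4cA}+12/A+e^{-cA^2/2}\le C/A.\qquad∎$$

Put $\gamma=\alpha\min\{1,d\}/16$. We claim that if $i$ is sparse, $j\ge i$ and $\kappa_j\le\varepsilon_i^{-d/4}$, then
$$\mathbb P(F_j)\le C\,2^{-\gamma\min\{i,\,j-i\}}.\tag{11}$$

Let $m=\min\{i,j-i\}$ and $A=2^{\gamma m}$. By enlarging $C$, we may assume that $m$ is large. Then $A\ge2$, and (8) gives $(A^4+1)\varepsilon_{j-1}\le\varepsilon_i\le1$. In particular $A\le1/(2\varepsilon_{j-1})$. By (D2),
$$\nu_{j-1}\{\Delta\le A^4\varepsilon_{j-1}\}\le\kappa_j\,\nu\{\Delta\le\varepsilon_i\}\le\varepsilon_i^{d/4}\le A^{-4}.$$
Lemma 2, applied to epoch $j-1$, proves (11).

**Summation in Case I.** List the sparse epochs as $j_1<j_2<\cdots$. For $r\ge2$, apply (11) with $j=j_r$ and $i=j_{\lfloor r/2\rfloor}$. The condition on $\kappa_j$ holds because $\kappa_j=1$. We obtain $\mathbb P(F_{j_r})\le C2^{-\gamma\lfloor r/2\rfloor}$, which is summable.

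**Summation in Case II.** Put $q=2^{\gamma/2}$. If $i$ is large and $i\le j\le q^i$, then $\kappa_j\le2\cdot2^{\gamma i}\le\varepsilon_i^{-d/4}$. For large sparse $i$, we may therefore take the geometric mean of (10) and (11). This gives
$$\sum_{i\le j\le q^i}\mathbb P(F_j)\le Ce^{-4L_i}\Big(\sum_{l\ge0}2^{-\gamma l/2}+q^i2^{-\gamma i/2}\Big)\le C'e^{-4L_i}.\tag{12}$$

Let $i_1$ be a large sparse epoch, and let $i_{r+1}$ be the first sparse epoch after $q^{i_r}$. The intervals $[i_r,q^{i_r}]$ contain every sparse epoch from $i_1$ on. Since $q^{q^i}\ge e^i$ for large $i$, we have $\ln^*i_{r+2}\ge1+\ln^*i_r$. Hence $e^{-4L_{i_r}}=O(r^{-4})$. Summing (12) over $i=i_r$ completes the proof. ∎

## Appendix D: Proof of Proposition 6

**The space.** Build a rooted tree whose nodes are numbered $1,2,\dots$ in breadth-first order. Node $u$ has scale $r_u=2^{-u-1}$ and has $M_u=4\lceil r_u^{-d}\rceil$ children. Let $\mathcal X_d$ be the set of infinite branches from the root, and let $[u]$ be the set of branches through $u$. The distance between two distinct branches is $r_u$, where $u$ is their last common node. This is a compact ultrametric space.

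On each branch, the first node $v>j$ is a child of a node $u\le j$, and $[v]$ has diameter at most $r_{j+1}$. Therefore
$$N(\mathcal X_d,r_{j+1})\le\sum_{u\le j}M_u=O(r_j^{-d}),$$
which is the required covering bound. The children of $u$ are numbered from $2+\sum_{w<u}M_w$ to $1+\sum_{w\le u}M_w$. So each child $v$ of $u$ satisfies
$$c\,2^{du}\le v\le C\,2^{du},\tag{13}$$
with positive constants depending only on $d$.

**The instances.** For a branch $x=(u_0,u_1,\dots)$, put
$$f_x=\frac12+\frac12\sum_{l\ge0}r_{u_l}\mathbf 1_{[u_{l+1}]}.$$
For the node $u=u_m$, let $f_u$ be the same expression with the sum restricted to $l<m$, and write $\mathbb P_u=\mathbb P_{f_u}$. Since $\frac12\sum_{l\ge m}r_{u_l}\le r_{u_m}$, the function $f_x$ is $1$-Lipschitz, takes values in $[1/2,3/4]$, and satisfies
$$\|f_x-f_{u_m}\|_\infty\le r_{u_m}.\tag{14}$$
It is maximized at $x$, and every arm outside $[u_{m+1}]$ has $\Delta\ge r_{u_m}/2$.

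Define
$$n_m=\Big\lfloor\tfrac14M_{u_m}r_{u_m}^{-2}\ln m\Big\rfloor,\qquad E_m=\{T_{n_m}([u_{m+1}])\le n_m/2\}.$$
We have $u_m>m$, so $n_m\le C2^{(d+3)u_m}$. The upper bound in (13) gives $\ln^*n_m\le2m+C$. Using also the lower bound in (13), we can choose $m_0$ such that, on every branch and for every $m\ge m_0$,
$$n_{m-1}<n_m,\qquad n_{m-1}r_{u_m}\le2^{-m},\qquad L(n_m)\le2\ln m,\qquad n_m\ge\tfrac12r_{u_m}^{-d-2}\ln m.\tag{15}$$

The last two inequalities imply $r_{u_m}\ge\frac12(L(n_m)/n_m)^{1/(d+2)}$. On $E_m$, therefore,
$$\tilde R_\pi(n_m)\ge\tfrac14n_mr_{u_m}\ge\tfrac18g_d(n_m)L(n_m)^{1/(d+2)}.$$
It remains to choose $x$ so that, under $f_x$, infinitely many of the events $E_m$ occur almost surely.

**Choosing one child.** Suppose the branch has been chosen up to $u=u_m$, where $m\ge m_0$. Let $V$ be any event determined by the first $n_{m-1}$ rounds. We claim that some child $v$ of $u$, taken as $u_{m+1}$, satisfies
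$$\mathbb P_v(V\setminus E_m)\le\Big(1-\frac1{4m}\Big)\mathbb P_u(V)+2^{-m}.\tag{16}$$

If $\mathbb P_u(V)=0$, any child works, by (4) and (15). Otherwise choose $v$ with $\mathbb E_u[T_{n_m}([v])\mid V]\le n_m/M_u$. Since $M_u\ge4$, Markov's inequality gives $\mathbb P_u(E_m\mid V)\ge1/2$.

Let $\mathbb Q$ be the law in which rewards have mean function $f_u$ for the first $n_{m-1}$ rounds and $f_v$ afterwards. Then $\mathbb Q(V)=\mathbb P_u(V)$. By coupling and (15), $\mathrm{TV}(\mathbb Q,\mathbb P_v)\le2^{-m}$.

The laws $\mathbb P_u(\cdot\mid V)$ and $\mathbb Q(\cdot\mid V)$ agree on the first $n_{m-1}$ rounds. As in (3), their divergence over $n_m$ rounds is at most
$$\frac{16}3\Big(\frac{r_u}2\Big)^2\frac{n_m}{M_u}\le\frac13\ln m.$$
Apply data processing to the event $E_m$, and use $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. This gives
$$\mathbb Q(E_m\mid V)\ge\tfrac14m^{-2/3}\ge\frac1{4m},$$
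and (16) follows.

**Choosing the branch.** Choose $u_0,\dots,u_{m_0}$ arbitrarily, and then proceed in blocks of consecutive levels. In a block starting at level $k$, apply (16) for $m=k,k+1,\dots$, with $V$ the event that none of $E_k,\dots,E_{m-1}$ occurs. After level $l$,
$$\mathbb P_{u_{l+1}}(\text{none of }E_k,\dots,E_l)\le\prod_{m=k}^l\Big(1-\frac1{4m}\Big)+2^{1-k}.$$
End the block at the first $l$ for which the product is at most $2^{-k}$, and start the next block at level $l+1$.

This defines a branch $x$. By (4), (14) and (15), replacing $f_{u_{l+1}}$ by $f_x$ changes the probability above by at most $n_lr_{u_{l+1}}\le2^{-k}$. So under $f_x$, the probability that no $E_m$ occurs in the block starting at $k$ is at most $2^{2-k}$. These bounds are summable over blocks. By the Borel–Cantelli lemma, almost surely some $E_m$ occurs in every sufficiently late block, which proves (2). ∎
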